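\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\two}{\leftrightarrow}
\renewcommand{\epsilon}{\varepsilon}

\title{Inner product estimation over noisy channels:\\ beyond the two-way quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
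\maketitle

\begin{abstract}
In cross-platform verification, Alice and Bob hold copies of unknown $n$-qubit states $\rho$ and $\sigma$ and wish to estimate $\tr(\rho\sigma)$. Over a noiseless link, a bounded number of copies suffices only if about $n$ qubits are sent per round, so comparing states costs as much as transmitting them. We ask whether this remains true over a noisy channel. Suppose that each round may use the channel $m$ times and that only classical data is kept between rounds. The \emph{comparison capacity} is the largest asymptotic ratio $n/m$ at which a bounded number of copies gives constant accuracy. Our results are as follows.
\begin{itemize}
\item \textbf{Photon loss.} With two-way classical communication, the comparison capacity of the pure-loss channel strictly exceeds the repeaterless bound $\log_2\frac1{1-\eta}$ on entanglement and secret key, for every transmissivity $1/2<\eta<1$. As $\eta\to1$, the excess tends to exactly one qubit per mode.
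\item \textbf{Dephasing.} With two-way classical communication, the comparison capacity of the qubit dephasing channel strictly exceeds its two-way quantum capacity, for every error probability $0<p<1/2$. We determine exactly which multi-qubit phase-flip channels have such a gap.
\item \textbf{Feedback is necessary.} If communication within each round is one-way, the comparison capacity of every finite-dimensional channel equals its quantum capacity. Above that rate, exponentially many copies are needed.
\end{itemize}
The two-way protocols perform the SWAP test itself, with vanishing error. They exploit a symmetry of the noisy entangled state and leave part of the noise uncorrected.
\end{abstract}

\section{Introduction}

Two devices that should prepare the same $n$-qubit state can be checked against each other by estimating the inner product $\tr(\rho\sigma)$ of their outputs~\cite{Elben}. A joint SWAP test reaches additive error $\epsilon$ with $O(1/\epsilon^2)$ copies. With only local operations and classical communication (LOCC), the cost is $\Theta(\max\{1/\epsilon^2,2^{n/2}/\epsilon\})$~\cite{ALL}.

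Gong, Haferkamp, Ye and Zhang~\cite{GHYZ} and Arunachalam and Schatzki~\cite{AS} asked how much a limited quantum link helps. In the model of Ref.~\cite{GHYZ}, Alice sends $k$ noiseless qubits for each copy. After the recent lower bound of Li et al.~\cite{Li}, the sample complexity in that model is known for small $\epsilon$ to be
\[
\Theta\big(\operatorname{median}\{1/\epsilon^2,\ 2^{n/2}/\epsilon,\ 2^{n-k}/\epsilon^2\}\big).
\]
Thus the task is efficient only when the link can carry almost the whole state.

The links that motivate this question are noisy, and their quality is not described by a number of qubits. The obvious protocol corrects the noise, transmits $\rho$, and applies a SWAP test. It works at any rate below the quantum capacity. We investigate whether one can do better.

\begin{problem}[Inner product estimation over a noisy link]\label{prob:main}
Alice and Bob are joined by a quantum channel $\cN$ from Alice to Bob, and they share randomness. In round $i$ they receive $c_i$ fresh copies of the $n$-qubit states $\rho$ and $\sigma$, respectively, and may use $\cN$ up to $m$ times. The numbers $c_i$ are fixed in advance. At the end of a round only classical outcomes are kept, and both parties learn them. Within a round, classical communication is free and is either \emph{one-way}, from Alice to Bob, or \emph{two-way}. The goal is to estimate $\tr(\rho\sigma)$ to additive error $\epsilon$ with probability at least $2/3$. The sample complexity is $N=\sum_i c_i$.
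\end{problem}

The one-way version with a noiseless qubit channel, $m=k$ and $c_i=1$ contains the model of Ref.~\cite{GHYZ}. All our protocols have $c_i=1$, and all our lower bounds allow arbitrary $c_i$.

Call a rate $R$ \emph{achievable} if the sample complexity for $n=\lfloor Rm\rfloor$ and $\epsilon=1/10$ stays bounded as $m\to\infty$. The \emph{comparison capacities} $C_\to(\cN)$ and $C_\two(\cN)$ are the suprema of achievable rates in the two versions. We write $Q(\cN)$ for the quantum capacity and $Q_\two(\cN)$ for the quantum capacity with free two-way classical communication. Transmitting $\rho$ gives $C_\to\ge Q$ and $C_\two\ge Q_\two$. All logarithms are in base two.

Our first result concerns the pure-loss channel $\cL_\eta$, the standard model of an optical or microwave link. Pirandola, Laurenza, Ottaviani and Banchi~\cite{PLOB} proved that its two-way quantum and secret-key capacities both equal $\log\frac1{1-\eta}$. Above this \emph{repeaterless bound}, the fidelity of any transmission protocol tends to zero~\cite{WTB}. Comparison of unknown states is not subject to this bound.

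\begin{theorem}[See Theorem~\ref{thm:loss}]\label{thm:loss-intro}
For every $1/2<\eta<1$,
\[
\log\frac1{1-\eta}\;<\;C_\two(\cL_\eta)\;\le\;\log\frac{1+\eta}{1-\eta}.
\]
Moreover, $C_\two(\cL_\eta)=\log\frac1{1-\eta}+1-o(1)$ as $\eta\to1$.
\end{theorem}

The effect is not special to continuous variables. For a distribution $\mu$ on $\mathbb F_2^k$, consider the phase-flip channel $\cZ_\mu(\rho)=\sum_e\mu(e)Z^e\rho Z^e$. Its capacities are $Q=Q_\two=k-H(\mu)$, where $H$ is the Shannon entropy~\cite{BDSW,Rains,PLOB}.

\begin{theorem}[See Theorem~\ref{thm:phase}]\label{thm:phase-intro}
We have $C_\two(\cZ_\mu)>Q_\two(\cZ_\mu)$ if and only if $\mu$ is not uniform on an affine subspace. In particular, the inequality is strict for the qubit dephasing channel with any error probability $0<p<1/2$.
\end{theorem}

The exceptional channels are unitarily equivalent to a number of noiseless qubits together with a number of classical bits.

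The protocols in both theorems perform a single SWAP test, with vanishing error, from $m$ channel uses. They therefore need only $O(1/\epsilon^2)$ copies for every $\epsilon$. Both use messages from Bob to Alice. Our third result shows that such messages are necessary. Let $F$ be the best fidelity with which $m$ unassisted uses of $\cN$ can generate $n$ maximally entangled qubit pairs.

\begin{theorem}[See Theorem~\ref{thm:oneway}]\label{thm:oneway-intro}
For every channel $\cN$, $n\ge2$ and $0<\epsilon\le1/5$, the one-way sample complexity is $\Omega(1/(\epsilon\sqrt F))$ and $O(1/(\epsilon F)^2)$. For every finite-dimensional channel,
\[
C_\to(\cN)=Q(\cN),
\]
and $2^{\Omega(m)}$ copies are necessary at any fixed rate above $Q(\cN)$.
\end{theorem}

The same one-shot bounds hold, up to constants, for purity estimation with a noisy memory that is reset after every two copies (Corollary~\ref{cor:purity}). So the connection between memory and one-way communication in Ref.~\cite{GHYZ} extends, up to polynomial factors, to arbitrary noise. That paper also asked whether its lower bound survives interaction. For noisy links, interaction makes an exponential difference, even when it does not help transmission at all. Indeed, for dephasing at a rate slightly above $Q=Q_\two$, one-way protocols need $2^{\Omega(n)}$ copies and two-way protocols need $O(1/\epsilon^2)$.

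The two-way protocols rest on one construction. Suppose Alice and Bob share a state in the span of $\ket t\ket t$, with $t\in\mathbb Z_K^2$. Let $J$ be the symplectic Fourier transform on $t$, which squares to the identity. We show that the \emph{product} $J\otimes\SWAP$ can be measured by LOCC, where $\SWAP$ exchanges two $K$-dimensional inputs. Hence any shared state with $J=1$ pays for a SWAP test on $\log K$ qubits, however mixed it is. Photon loss produces such a state approximately, because the phases of overlaps of coherent states on a square grid cancel the phases of the entries of $J$. A distributed Grover search then accounts for the rare events $J=-1$ at small cost.

\subsection{Related works}

\paragraph{Cross-platform verification.}
Protocols with a small quantum link were proposed in Ref.~\cite{KMC}. The closest works are Refs.~\cite{ALL,GHYZ,AS,Li}, whose tradeoffs are stated in terms of the dimension of a noiseless message or memory. Ref.~\cite{AS} obtains its lower bound through the robustness of entanglement of a shared resource. For a noiseless $k$-qubit link we have $F=2^{k-n}$, and the lower bound in Theorem~\ref{thm:oneway-intro} has the same form as theirs. Li et al.~\cite{Li} take second derivatives of the likelihood and control the terms between rounds by a martingale. Our treatment of those terms is of the same kind. The new step is Lemma~\ref{lem:decoder}, which turns the term within a round into a quantum code. Related recent work treats multiplicative error~\cite{LW}, coherent memory~\cite{AS26}, and distributed certification~\cite{DSW}.

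\paragraph{Capacities of quantum channels.}
The capacity statement in Theorem~\ref{thm:oneway-intro} uses the exponential strong converse of Cheng and Tomamichel~\cite{CT}; see also Beigi and Tomamichel~\cite{BT}. Our upper bound on $C_\two$ adapts the transposition bound of Holevo and Werner~\cite{HW,MRW}. We combine it with Chiribella's theorem~\cite{Chiribella}, which was applied to inner products in Refs.~\cite{ALL,GHYZ}. Partial transposition is applied to purity testing in Ref.~\cite{AB}. Quantum identification~\cite{HayW} can also exceed the quantum capacity. There the receiver has a classical description of the state to be tested, whereas our Bob has only copies.

\paragraph{Entanglement cost of measurements.}
The pure entanglement needed for a nonlocal measurement is studied in Refs.~\cite{BBKW,Zhu}. States with $J=1$ are relatives of the flower states used to lock entanglement~\cite{HHHO}. Observables that stabilize a state and have a small partial transpose underlie the tempered negativity of Lami and Regula~\cite{LR}, where they bound the entanglement cost. Here such an observable is used in an LOCC protocol. We also use state merging~\cite{HOW}, hashing~\cite{BDSW}, and the simulation of quantum queries by communication due to Buhrman, Cleve and Wigderson~\cite{BCW}.

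\subsection{Outlook}

\paragraph{High loss.}
We prove no gain for $\eta\le1/2$. As $\eta\to0$, our upper bound leaves room for a factor of two over the repeaterless bound.

\paragraph{Exact capacities.}
We do not determine $C_\two$ at a fixed transmissivity or for qubit dephasing. We also do not know whether the depolarizing channel has a gap.

\paragraph{Efficient protocols.}
Our rates are asymptotic. The protocol for photon loss uses state merging, and we make no claim about its computational cost.

\subsection{Roadmap}
Section~\ref{sec:prelim} collects the results we import. Section~\ref{sec:decoder} relates one-way rounds to quantum codes. Section~\ref{sec:lower} proves Theorem~\ref{thm:oneway-intro} and the upper bound on $C_\two$. Section~\ref{sec:protocols} gives the two-way protocols and proves Theorems~\ref{thm:loss-intro} and~\ref{thm:phase-intro}.

\section{Preliminaries}\label{sec:prelim}

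We put $d=2^n$ and write $\psi$ for $\proj\psi$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The von Neumann entropy is $S$, and the binary entropy is $h$. An \emph{ebit} is a maximally entangled pair of qubits. One ebit and classical communication teleport a qubit in either direction.

\subsection{Basic results in quantum information}

Let $\ket{\Phi_D}=D^{-1/2}\sum_{a=1}^D\ket a\ket a$. The entanglement generation fidelity of a channel $\mathcal M$ is
\[
F(\mathcal M,D)=\sup_{\tau,\mathcal D}\ \bra{\Phi_D}(\mathrm{id}\otimes\mathcal D\circ\mathcal M)(\tau)\ket{\Phi_D},
\]
where $\tau$ is a state of a $D$-dimensional reference and the channel input, and $\mathcal D$ is a decoding channel. A forward classical message does not increase this quantity, since we may condition on its best value. Preparing a product state, and embedding a smaller code in a larger space, give respectively
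\begin{equation}\label{eq:Fbasic}
F(\mathcal M,D)\ge\frac1D,\qquad F(\mathcal M,d)\ge\frac Dd\,F(\mathcal M,D)\quad(D\le d).
\end{equation}

\begin{fact}[Coding theorem and strong converse {\cite[Theorem 5]{CT}}]\label{fact:sc}
Let $\cN$ be finite-dimensional. Then $F(\cN^{\otimes m},2^{\lfloor Rm\rfloor})$ tends to $1$ if $R<Q(\cN)$, and is $2^{-\Omega(m)}$ if $R>Q(\cN)$.
\end{fact}

\begin{fact}[State merging~\cite{HOW}]\label{fact:merge}
Take $M$ copies of a finite-dimensional pure state on $AB_1R$, where Alice holds $A$ and Bob holds $B_1$. By LOCC and without acting on $R$, they can move all copies of $B_1$ to Alice, preserving the global state up to trace distance $o(1)$. This consumes $M(S(AB_1)-S(A)+o(1))$ ebits. A negative amount means that ebits are produced.
\end{fact}

For $e\in\mathbb F_2^j$ let $\ket{\Phi^e}=2^{-j/2}\sum_{t\in\mathbb F_2^j}(-1)^{e\cdot t}\ket t\ket t$. Sending halves of ebits through $\cZ_\mu$ produces $\ket{\Phi^e}$ with an unknown label $e\sim\mu$. Local CNOT and $Z$ gates realize any invertible affine map of the label.

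\begin{fact}[Hashing~\cite{BDSW}]\label{fact:hash}
Suppose Alice and Bob share $M$ states $\ket{\Phi^e}$ whose labels are i.i.d.\ in $\mathbb F_2^j$ with entropy $H$. By LOCC they can, with probability $1-o(1)$, learn all the labels and obtain $M(j-H-o(1))$ ebits.
\end{fact}

\begin{fact}[Exact search~\cite{dGdW,dW}]\label{fact:search}
For $1\le j\le G$, there is a quantum algorithm making $O(\sqrt{Gj})$ queries to a list of $G$ items that finds all marked items with certainty whenever at most $j$ are marked. By checking its outputs, we may assume that it never reports an unmarked item.
\end{fact}

For Haar random $\ket\psi\in\mathbb C^d$, put $\pi_a=\E\,\psi^{\otimes a}$. A bar denotes complex conjugation.

\begin{fact}[Consequence of Chiribella's theorem~\cite{Chiribella}]\label{fact:chiribella}
For all $a,b\ge0$, we have $\E\,\psi^{\otimes a}\otimes\bar\psi^{\otimes b}\succeq e^{-ab/d}\,\pi_a\otimes\pi_b$.
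\end{fact}

Indeed, the theorem writes the measure-and-prepare channel from $a$ to $b$ copies as a convex combination of channels. One of them discards the input and prepares $\pi_b$, and its weight is $\prod_{i=0}^{b-1}\frac{d+i}{d+a+i}\ge e^{-ab/d}$. Comparing Choi matrices gives the inequality.

\subsection{A brief review of bosonic channels}

We refer to Ref.~\cite{Weedbrook} for the following. Coherent states $\ket z$, $z\in\mathbb C$, satisfy
\begin{equation}\label{eq:coherent}
\langle z|z'\rangle=e^{-|z-z'|^2/2+i\operatorname{Im}(\bar zz')},\qquad \int\proj z\,\mathrm d^2z=\pi I.
\end{equation}
The pure-loss channel $\cL_\eta$ has the dilation $\ket\alpha\mapsto\ket{\sqrt\eta\,\alpha}_B\ket{\sqrt{1-\eta}\,\alpha}_E$, which preserves the total photon number. We impose no energy constraint.

Let $\xi$ be a centered circular complex Gaussian with $\E|\xi|^2=1$. Heterodyne detection of $\ket z$ returns $z+\xi$. The quantum-limited amplifier of gain $1/\eta$ is a channel $\mathcal A_\eta$ with
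\begin{equation}\label{eq:amp}
\mathcal A_\eta(\proj z)=\E_\xi\,\proj{(z-\sqrt{1-\eta}\,\xi)/\sqrt\eta}.
\end{equation}
A mode with mean photon number $x$ has entropy at most $g(x)=(x+1)\log(x+1)-x\log x$, and $g$ is increasing and concave. The entropy is trace-norm continuous on states of bounded mean photon number, also in the presence of an additional finite-dimensional system~\cite{Winter}.

\section{From inner product estimation to entanglement generation}\label{sec:decoder}

Given the shared randomness and the earlier outcomes, a round of Problem~\ref{prob:main} is a POVM $\{W_z\}$ on the fresh copies. In a one-way round, Alice applies an instrument, announces its outcome, and sends its quantum output through $\cN^{\otimes m}$. Bob then measures everything he holds. In this section and the next, we abbreviate $F_D=F(\cN^{\otimes m},D)$.

The next lemma says that a one-way round can detect interference between an excitation on Alice's side and the same excitation on Bob's side only if the link can transmit the excitation. Using an interference detector to map one branch to the other is reminiscent of Ref.~\cite{AAS}.

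\begin{lemma}\label{lem:decoder}
Let $\{W_z\}$ be the POVM of a one-way round. Let $\Psi_0,\dots,\Psi_D$ and $\Xi_0,\dots,\Xi_D$ be orthonormal families in the input spaces of Alice and Bob. Then
\begin{equation}\label{eq:decoder}
\sum_z\Big|\sum_{a=1}^D\bra{\Psi_0,\Xi_a}W_z\ket{\Psi_a,\Xi_0}\Big|\le D\sqrt{F_D}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ contain Alice's message and the output of the link. Let $V$ be an isometric dilation, with environment $E$, of the channel from Alice's input to $B$. Let $Y$ be Bob's input and $\{\Lambda_z\}$ his POVM on $BY$. For suitable phases $\lambda_z$, the left side of \eqref{eq:decoder} equals
\[
X=\sum_{a=1}^D\bra{V\Psi_0,\Xi_a}O\ket{V\Psi_a,\Xi_0},\qquad O=\sum_z\lambda_z\Lambda_z.
\]
By Naimark dilation, $O$ is a compression of a unitary, so $\|O\|\le1$.

Consider the following code. Alice prepares $D^{-1/2}\sum_{a=1}^D\ket a\ket{\Psi_a}$ and runs her part of the round on the second system. Bob prepares $\ket{\Xi_0}$ in $Y$ and applies the channel with Kraus operators $O$ and $\sqrt{I-O^\dagger O}$. He discards $B$ and applies a channel that acts on the span of $\Xi_1,\dots,\Xi_D$ as the isometry $\ket{\Xi_a}\mapsto\ket a$.

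The vector in the branch of $O$ is $D^{-1/2}\sum_a\ket a\,O\ket{V\Psi_a,\Xi_0}$. Its inner product with the unit vector $D^{-1/2}\sum_a\ket a\ket{V\Psi_0,\Xi_a}$ is $X/D$. The latter vector is decoded to $\Phi_D$. Hence the code has fidelity at least $(X/D)^2$, and so $(X/D)^2\le F_D$.
\end{proof}

The reduction in the other direction is standard.

\begin{lemma}\label{lem:teleport}
The one-way sample complexity of Problem~\ref{prob:main} is $O(1/(\epsilon F_d)^2)$.
\end{lemma}

\begin{proof}
In each round, generate a state of fidelity $f\ge\max\{F_d/2,1/d\}$ with $\Phi_d$, twirl it by $U\otimes\bar U$, and teleport $\rho$ through it. Bob receives $\lambda\rho+(1-\lambda)I/d$, where $\lambda=(d^2f-1)/(d^2-1)\ge f/2$. His SWAP test returns a sign with mean $\lambda\tr(\rho\sigma)+(1-\lambda)/d$. Since $\lambda$ is known, $O(1/(\epsilon\lambda)^2)$ rounds suffice.
\end{proof}

\section{Lower bounds for inner product estimation}\label{sec:lower}

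In this section we condition on the shared randomness. We write outcome sets as discrete; for general outcomes, sums become integrals of POVM densities.

\subsection{Lower bound for one-way rounds}

\begin{theorem}\label{thm:oneway}
Let $n\ge2$ and $0<\epsilon\le1/5$. Every one-way protocol for Problem~\ref{prob:main} uses
\[
N\ge\frac1{64\,\epsilon\sqrt{F_d}}
\]
copies. If $\cN$ is finite-dimensional, then $C_\to(\cN)=Q(\cN)$, and $N=2^{\Omega(m)}$ at every fixed rate above $Q(\cN)$.
\end{theorem}

\begin{proof}
Accept if the estimate exceeds $1/4+3\epsilon/2$. Let $P(\theta)$ be the acceptance probability on inputs $U\ket\psi$ and $U\ket\phi$, where $U$ is Haar random and $|\langle\phi|\psi\rangle|^2=\theta$. The twirled accepting operator is a linear combination of permutations, so $P$ is a polynomial in $\theta$. Correctness gives
\begin{equation}\label{eq:gap}
P(1/4+3\epsilon)-P(1/4)\ge1/3.
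\end{equation}

\emph{Expressing $P'$ as a mixed derivative.}
Fix $0<\theta<1$ and unit vectors with $\langle\phi|\psi\rangle=\sqrt\theta$. Put $D=d-2$, and let $e_1,\dots,e_D$ be an orthonormal basis of the complement of their span. For $x,y\in\mathbb C^D$ define
\[
\ket{\psi(x)}=\frac{\ket\psi+\sum_ax_a\ket{e_a}}{\sqrt{1+|x|^2}},\qquad
\ket{\phi(y)}=\frac{\ket\phi+\sum_ay_a\ket{e_a}}{\sqrt{1+|y|^2}}.
\]
Let $\mathsf D=\sum_a\partial_{x_a}\partial_{\bar y_a}$, with Wirtinger derivatives evaluated at $x=y=0$. The squared overlap is
\[
\theta(x,y)=\frac{|\sqrt\theta+\sum_ax_a\bar y_a|^2}{(1+|x|^2)(1+|y|^2)}.
\]
Its first derivatives vanish at the origin, and the coefficient of $x_a\bar y_a$ is $\sqrt\theta$. Therefore
\begin{equation}\label{eq:derivative}
\mathsf D\,P(\theta(x,y))=D\sqrt\theta\,P'(\theta).
\end{equation}

On inputs $\psi(x),\phi(y)$, a transcript $z=(z_1,z_2,\dots)$ has probability $p=\prod_ip_i$. Here $p_i$ is the probability of $z_i$ under the POVM selected by the earlier outcomes. We will show
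\begin{equation}\label{eq:hessian}
\sum_z|\mathsf Dp(z)|\le ND\sqrt{F_D}+N\sqrt{2D}.
\end{equation}
Define $u_i,v_i\in\mathbb C^D$ at the origin by $u_{i,a}=\partial_{x_a}p_i/p_i$ and $v_{i,a}=\partial_{\bar y_a}p_i/p_i$. If $p_i=0$ there, its first derivatives vanish by nonnegativity, and we set $u_i=v_i=0$. With the bilinear dot product, the product rule gives
\begin{equation}\label{eq:product}
\mathsf Dp=\sum_i(\mathsf Dp_i)\prod_{j\ne i}p_j+p\sum_{i\ne j}u_i\cdot v_j.
\end{equation}

\emph{Terms within a round.}
Fix the history before a round with $c$ copies. Put $\ket{\Psi_0}=\ket\psi^{\otimes c}$ and
\[
\ket{\Psi_a}=c^{-1/2}\sum_{l=1}^c\ket\psi^{\otimes(l-1)}\ket{e_a}\ket\psi^{\otimes(c-l)}.
\]
Define $\Xi_0,\Xi_a$ from $\phi$ in the same way. These are orthonormal families, and $\ket{\psi(x)}^{\otimes c}=\ket{\Psi_0}+\sqrt c\sum_ax_a\ket{\Psi_a}+O(|x|^2)$. Thus
\[
\mathsf Dp_i=c_i\sum_a\bra{\Psi_0,\Xi_a}W_{z_i}\ket{\Psi_a,\Xi_0}.
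\]
In the $i$th term of the first sum in \eqref{eq:product}, take absolute values and sum over the later outcomes, then over $z_i$, then over the earlier outcomes. Lemma~\ref{lem:decoder} bounds the result by $c_iD\sqrt{F_D}$. This accounts for the first term of \eqref{eq:hessian}.

\emph{Terms between rounds.}
Differentiating $\sum_{z_i}p_i=1$ shows that $u_i$ and $v_i$ have mean zero given the past. For $w\in\mathbb C^D$ put $\Psi_w=\sum_aw_a\Psi_a$. Cauchy--Schwarz for the positive operators $W_z$ gives
\[
\E\big[|w\cdot u_i|^2\,\big|\,\text{past}\big]
=c_i\sum_{z}\frac{|\bra{\Psi_0,\Xi_0}W_z\ket{\Psi_w,\Xi_0}|^2}{\bra{\Psi_0,\Xi_0}W_z\ket{\Psi_0,\Xi_0}}
\le c_i|w|^2,
\]
where outcomes of probability zero are omitted. The same bound holds for $v_i$. Using orthogonality of martingale differences twice,
\[
\E\Big|\sum_j\Big(\sum_{i<j}u_i\Big)\cdot v_j\Big|^2
\le\sum_jc_j\,\E\Big|\sum_{i<j}u_i\Big|^2
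\le D\sum_{i<j}c_ic_j\le\frac{DN^2}2.
\]
The terms with $i>j$ are symmetric. Hence $\E|\sum_{i\ne j}u_i\cdot v_j|\le N\sqrt{2D}$, which proves \eqref{eq:hessian}.

\emph{Conclusion.}
The bound \eqref{eq:hessian} holds after any common rotation of the vectors, so it bounds \eqref{eq:derivative}. Since $F_D\ge1/D$, for $1/4\le\theta<1$ we get
\[
|P'(\theta)|\le2(1+\sqrt2)N\sqrt{F_D}\le5N\sqrt{F_D}.
\]
By \eqref{eq:gap}, $N\ge1/(45\epsilon\sqrt{F_D})$. By \eqref{eq:Fbasic}, $F_D\le2F_d$, and the first claim follows. The remaining claims follow from Lemma~\ref{lem:teleport} and Fact~\ref{fact:sc}.
\end{proof}

The first claim does not require $\cN$ to be finite-dimensional. Together with Lemma~\ref{lem:teleport} and Wilde's strong converse for pure loss~\cite{Wilde}, it gives $C_\to(\cL_\eta)=Q(\cL_\eta)$ as well.

Next consider purity estimation as in Ref.~\cite{GHYZ}, with the memory replaced by $\cN^{\otimes m}$. Each round applies an instrument to one copy, passes the quantum output through the memory, and measures it jointly with a second copy. Classical memory is free.

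\begin{corollary}\label{cor:purity}
For $n\ge2$ and $0<\epsilon\le1/10$, the sample complexity of estimating $\tr(\rho^2)$ in this model is $\Omega(1/(\epsilon\sqrt{F_d}))$ and $O(1/(\epsilon F_d)^2)$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:teleport} with $\sigma=\rho$. For the lower bound, run the algorithm on $(\psi+\phi)/2$, whose purity is $(1+\theta)/2$. Let a shared coin decide whether Alice or Bob supplies each copy. Every round is then local to one party or is one-way in one of the two directions, and uses at most two copies from each party. By complex conjugation, \eqref{eq:decoder} also holds for a round directed from Bob to Alice. So the proof of Theorem~\ref{thm:oneway} applies with error $2\epsilon$.
\end{proof}

\subsection{Lower bound for two-way rounds}

Let $\Theta$ be the transpose map, and put $\nu(\cN)=\|\Theta\circ\cN\|_\diamond\ge1$. A superscript $\Gamma$ denotes transposition of Bob's systems.

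\begin{lemma}\label{lem:transpose}
For $n\ge4$ and $\epsilon=1/10$, every two-way protocol uses $N=\Omega\big(\sqrt{d/\nu(\cN)^m}\big)$ copies. Hence $C_\two(\cN)\le\log\nu(\cN)$.
\end{lemma}

\begin{proof}
Compare two cases: the parties hold the same Haar random pure state, or independent ones. In the second case the squared overlap exceeds $1/2$ with probability at most $2/d$. So a correct protocol has transcript distributions at total variation distance at least $1/3-2/d\ge1/5$.

We first replace the states by fresh ones in every round. Pairing Fact~\ref{fact:chiribella} with $X\otimes Y^{\mathsf T}$, for $X,Y\succeq0$, gives
\[
\E\big[\tr(X\psi^{\otimes a})\tr(Y\psi^{\otimes b})\big]\ge e^{-ab/d}\tr(X\pi_a)\tr(Y\pi_b).
\]
The probability of a fixed transcript is a product over rounds of expectations of positive operators. Apply the inequality round by round. In the first case, every transcript has at least $e^{-2N^2/d}$ times its probability with fresh states. In the second case, the tensor square of Fact~\ref{fact:chiribella} gives the factor $e^{-N^2/d}$. The two replacements cost at most $3N^2/d$ in total variation.

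Now consider a round with $c$ copies of fresh states. The difference of its two average inputs is $\Delta=\pi_{2c}-\pi_c\otimes\pi_c$. Fact~\ref{fact:chiribella} gives $\|\Delta^\Gamma\|_1\le2(1-e^{-c^2/d})\le2c^2/d$.

Transpose all of Bob's systems throughout the round. His local instruments become their complex conjugates, which are again instruments. Alice's instruments and the classical messages are unchanged. Each use of $\cN$ becomes $\Theta\circ\cN$, which increases the trace norm by a factor at most $\nu(\cN)$. The two outcome distributions of the round are therefore within total variation distance $\nu(\cN)^mc^2/d$.

Summing over the rounds gives $1/5\le(3+\nu(\cN)^m)N^2/d$.
\end{proof}

We need two evaluations:
\begin{equation}\label{eq:nu}
\nu(\cL_\eta)\le\frac{1+\eta}{1-\eta},\qquad
\nu(\cZ_\mu)\le\sum_{t\in\mathbb F_2^k}|\hat\mu(t)|,\quad\text{where }\hat\mu(t)=\sum_e\mu(e)(-1)^{e\cdot t}.
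\end{equation}
The first is due to Holevo and Werner~\cite{HW}. For the second, $\cZ_\mu$ is teleportation through its Choi state $\omega=2^{-k}\sum_{t,t'}\hat\mu(t+t')\ket{tt}\bra{t't'}$. So $\Theta\circ\cZ_\mu$ appends $\omega^\Gamma$ and then applies a channel. The matrix $\omega^\Gamma$ has at most one nonzero entry in each row and column, and thus $\|\omega^\Gamma\|_1=\sum_t|\hat\mu(t)|$.

\section{Inner product estimation beyond the two-way capacity}\label{sec:protocols}

A \emph{SWAP test with error $\gamma$} is a procedure that outputs a sign whose mean on every input $\tau$ is $\tr(O\tau)$, where $\|O-\SWAP\|\le\gamma$. It may destroy its input. Multiplying the signs of tests on disjoint groups of qubits gives a test on their union, and the errors add. One ebit pays for an exact test on one qubit, by teleportation.

\begin{lemma}\label{lem:calibrate}
If one round performs a SWAP test on $n$ qubits with error at most $1/4$, then $O(1/\epsilon^2)$ rounds solve Problem~\ref{prob:main}, for every $0<\epsilon<1$.
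\end{lemma}

\begin{proof}
Apply a common Haar random unitary to both inputs. The observable becomes $aI+b\,\SWAP$ with known $a,b$, and it is still within $1/4$ of $\SWAP$. Hence $b\ge3/4$. Subtracting $a$ from the sign and dividing by $b$ gives an unbiased estimator of bounded variance.
\end{proof}

It therefore suffices to construct SWAP tests with vanishing error at the required rates.

\subsection{A SWAP test from a shared register}

Let $K\ge2$ be a power of two and $\zeta=e^{2\pi i/K}$.

\begin{definition}[Shared register]
A \emph{shared register} is the span of the vectors $\ket t\ket t$, $t=(a,b)\in\mathbb Z_K^2$, where Alice holds the first factor and Bob the second. Identifying $\ket t\ket t$ with $\ket t$, define $J$ on this space by
\begin{equation}\label{eq:J}
\bra{a,b}J\ket{a',b'}=\frac1K\,\zeta^{a'b-ab'}.
\end{equation}
The \emph{defect} of a state on the shared register is the expectation of $(I-J)/2$.
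\end{definition}

In the basis $\ket{f_{u,v}}=K^{-1/2}\sum_b\zeta^{vb}\ket{u,b}$ we have $J\ket{f_{u,v}}=\ket{f_{v,u}}$. So $J$ is a Hermitian unitary, and the defect is the probability that $J=-1$.

\begin{algo}[Measuring $J\otimes\SWAP$]\label{algo:swap}
The inputs are a shared register, a $K$-dimensional system of Alice with basis $\ket x$, and one of Bob with basis $\ket y$. Arithmetic is in $\mathbb Z_K$.
\begin{enumerate}
\item Bob applies $\ket{a,b}\ket y\mapsto\zeta^{by}\ket{a,b}\ket{y+a}$ to his half of the register and his input.
\item Bob measures his half of the register in the Fourier basis of $\mathbb Z_K^2$ and sends the outcome to Alice. She removes the resulting phase from her half, and now holds the whole register.
\item Alice applies $\ket{f_{u,\beta}}\ket x\mapsto\ket u\ket\beta\ket{x+u+\beta}$. She measures the last system, obtaining $s$. She measures the first in the eigenbasis of the shift $\ket u\mapsto\ket{u+1}$, obtaining an eigenvalue $\zeta^j$.
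\item Alice measures her remaining system in an eigenbasis of the unitary $U_A:\ket\beta\mapsto\zeta^{j\beta}\ket{s-\beta}$. She sends $s$, $j$ and the eigenvalue to Bob.
\item Bob measures his remaining system in an eigenbasis of the unitary $U_B:\ket\gamma\mapsto\zeta^{-j\gamma}\ket{s-\gamma}$. He outputs the product of the two eigenvalues.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:swap}
On every input state, the output of Algorithm~\ref{algo:swap} is distributed as a measurement of $J\otimes\SWAP$.
\end{lemma}

\begin{proof}
On the basis $\ket{f_{u,v}}\ket x\ket y$, the observable is the permutation $(u,v,x,y)\mapsto(v,u,y,x)$. Step~1 maps $\ket{f_{u,v}}\ket y$ to $\ket{f_{u,v+y}}\ket{u+y}$. Step~2 implements $\ket t\ket t\mapsto\ket t$ for every outcome. After the unitary in Step~3, the coordinates are
\[
u,\qquad\beta=v+y,\qquad s=u+v+x+y,\qquad\gamma=u+y.
\]
Alice holds the first three and Bob holds the last. In these coordinates the observable is
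\[
(u,\beta,s,\gamma)\longmapsto(u+\beta-\gamma,\ s-\beta,\ s,\ s-\gamma).
\]
It preserves $s$ and commutes with the shift of $u$. On the joint eigenspace labelled by $(s,j)$ it acts as
\[
\ket\beta\ket\gamma\longmapsto\zeta^{j(\beta-\gamma)}\ket{s-\beta}\ket{s-\gamma},
\]
which is $U_A\otimes U_B$. So the algorithm measures in an eigenbasis of the observable and outputs the eigenvalue.
\end{proof}

\subsection{Shared registers with small defect}

Running Algorithm~\ref{algo:swap} on $M$ registers gives the outcome of a SWAP test on $M\log K$ qubits, multiplied by $J_1\cdots J_M$. Even a small constant defect makes this extra sign almost uniform. The parties can, however, determine it cheaply.

\begin{lemma}\label{lem:defect}
There is a function $\kappa(\delta,K)=O(\delta^{1/4}\log(K/\delta))$, with $\kappa(0,K)=0$, for which the following holds. Fix $K$ and $0\le\delta\le1/32$. From $M$ independent shared registers of defect at most $\delta$, together with $\kappa(\delta,K)M$ ebits, LOCC can perform a SWAP test on $M\log K$ qubits with error $o(1)$ as $M\to\infty$.
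\end{lemma}

\begin{proof}
For $\delta=0$ this is Lemma~\ref{lem:swap}. Let $\delta>0$, and call register $i$ \emph{marked} if $J_i=-1$. We will find all marked registers by applying only controlled-$J_i$ gates to them. These gates preserve the shared registers and commute with every $J_i$. In analyzing the joint law of the search result and the $J_i$, we may thus assume that the $J_i$ were measured first. The marks are then independent, each with probability at most $\delta$.

\emph{Queries.}
As in Ref.~\cite{BCW}, Bob can query a group of $G$ registers in superposition. He teleports the index to Alice. Controlled on the index $i$, she swaps her half of register $i$ into a blank system, and teleports that system and the index to Bob. He applies controlled-$J_i$, extended by the identity outside the shared register. They then reverse the transfers. A query costs $O(\log G+\log K)$ ebits.

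\emph{Search.}
A single search over all $M$ registers would lose a factor $\log M$, so we use nested groups. Put
\[
r=\lfloor(32\delta)^{-1/2}\rfloor,\qquad r_\ell=2^\ell r,\qquad G_0=1,\qquad G_\ell=r_\ell G_{\ell-1}.
\]
A group of level $0$ is a register, and a group of level $\ell$ consists of $r_\ell$ groups of level $\ell-1$. We use $\ell_*=\lceil\log\log M\rceil+1$ levels. Since $\log G_\ell\le\ell(\ell+\log r)$, we have $G_{\ell_*}=o(M)$. So $o(M)$ unmarked dummy items complete all groups.

At stage $\ell$, run the algorithm of Fact~\ref{fact:search} with $j=G_{\ell-1}$ in every group of level $\ell$, searching for marks not yet found. Call the group \emph{dirty} if it still contains an unfound mark. A dirty group must have had at least two dirty subgroups, and distinct subgroups are dirty independently. Let $q_\ell$ be the largest probability that a group of level $\ell$ is dirty. Then $q_0\le\delta$ and $q_\ell\le r_\ell^2q_{\ell-1}^2$.

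The numbers $y_\ell=4r_{\ell+1}^2q_\ell$ satisfy $y_0\le16r^2\delta\le1/2$ and $y_\ell\le y_{\ell-1}^2$. Hence $q_{\ell_*}\le2^{-2^{\ell_*}}\le M^{-2}$. All marks are found except with probability at most $1/M$.

Stage $\ell$ makes $O(r_\ell^{-1/2})$ queries per register. The number of ebits per register is therefore
\[
O\Big(\sum_{\ell\ge1}\frac{\ell(\ell+\log r)+\log K}{\sqrt{2^\ell r}}\Big)=O\big(\delta^{1/4}\log(K/\delta)\big).
\]

\emph{The test.}
Let $Z$ be $-1$ raised to the number of marks found. A measurement of $J_1\cdots J_M$ after the search returns $Z$ with probability at least $1-1/M$. Now run Algorithm~\ref{algo:swap} on each register, and output the product of $Z$ and all the outcomes. The search did not act on the inputs. So by Lemma~\ref{lem:swap}, the resulting observable is $\lambda\,\SWAP$ with $1-2/M\le\lambda\le1$.
\end{proof}

\subsection{The pure-loss channel}

Put
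\[
Q_\eta=\log\frac1{1-\eta},\qquad\Delta_\eta=1-\frac{1-\eta}\eta\,Q_\eta.
\]
With $x=\eta/(1-\eta)$ we have $\Delta_\eta=1-\log(1+x)/x$. Thus $\Delta_\eta>0$ exactly when $\eta>1/2$, and $\Delta_\eta\to1$ as $\eta\to1$.

The next lemma shows that one use of the channel yields a shared register of small defect, once part of Bob's system has been merged to Alice. It also bounds the cost of merging.

\begin{lemma}\label{lem:loss}
Let $1/2\le\eta<1$. There are a pure input to $\cL_\eta$ with bounded photon number and reference system $A$, and a measurement of the output with outcome $T\in\mathbb Z_K^2$, such that the state $\rho_{TE}$ of the outcome and the environment has the following properties.
\begin{enumerate}
\item[(a)] It has a purification $\ket\Omega=\sum_t\ket t\ket t_T\ket{\chi_t}_{A'E}$ whose shared register has defect $O(K^{-1/2})$.
\item[(b)] $S(A)-S(TE)\ge Q_\eta+\Delta_\eta-\log K-o(1)$.
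\end{enumerate}
Both error terms are for $K\to\infty$, uniformly in $\eta$.
\end{lemma}

\begin{proof}
For $t=(a,b)\in\{0,\dots,K-1\}^2$ put $z_t=\sqrt{2\pi/K}\,(a+ib)$. The squares of side $\sqrt{2\pi/K}$ centered at these points tile a square $\mathcal S$ of area $2\pi K$. Every point of $\mathcal S$ is within $\sqrt{\pi/K}$ of its nearest grid point.

Let $z$ be uniform in $\mathcal S$. Alice sends a mode in the state
\[
\tau=\E_z\proj{z/\sqrt{\eta(1-\eta)}}
\]
and keeps a purification $A$. We truncate the photon number at the end of the proof. Bob performs heterodyne detection and multiplies the outcome by $\sqrt{1-\eta}$, obtaining $w=z+\sqrt{1-\eta}\,\xi$. Let $z_T$ be the grid point nearest to $w$. Then
\[
\rho_{TE}=\E_{z,\xi}\ \proj T\otimes\proj{z/\sqrt\eta}.
\]

\emph{An ideal state.}
We compare this with
\[
\rho^*_{TE}=\frac1{K^2}\sum_t\proj t\otimes\mathcal A_\eta(\proj{z_t}).
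\]
Let $\varphi$ be the density of $\sqrt{1-\eta}\,\xi$. The pair $(z,w)$ has density $\mathbf 1[z\in\mathcal S]\,\varphi(w-z)/(2\pi K)$. Replace the indicator by $\mathbf 1[w\in\mathcal S]$. This changes the law in total variation by $\Pr[w\notin\mathcal S]$, which is $O(K^{-1/2})$ because $\mathcal S$ has side $\sqrt{2\pi K}$.

Under the new law, $w$ is uniform in $\mathcal S$ and $z=w-\sqrt{1-\eta}\,\xi$ with $\xi$ independent of $w$. Next replace $w$ by $z_T$ in this expression for $z$. This moves the amplitude of the environment by $O(K^{-1/2})$, and by \eqref{eq:coherent} it moves its state by $O(K^{-1/2})$ in trace norm. By \eqref{eq:amp} the result is $\rho^*_{TE}$. Hence
\begin{equation}\label{eq:close}
\|\rho_{TE}-\rho^*_{TE}\|_1=O(K^{-1/2}).
\end{equation}

\emph{Proof of (a).}
Let $V$ be an isometric dilation of $\mathcal A_\eta$, with output $E$ and auxiliary mode $A'$. Then
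\[
\ket{\Omega^*}=\frac1K\sum_t\ket t\ket t_T\,V\ket{z_t}
\]
purifies $\rho^*_{TE}$. By \eqref{eq:coherent}, $\langle z_t|z_{t'}\rangle=e^{-\pi|t-t'|^2/K}\zeta^{ab'-a'b}$, where $t-t'$ is computed in $\mathbb Z^2$. This phase cancels the phase in \eqref{eq:J}. Therefore
\[
\bra{\Omega^*}J\ket{\Omega^*}
=\frac1{K^3}\sum_{t,t'}e^{-\pi|t-t'|^2/K}
=\frac1{K^3}\Big(\sum_{|j|<K}(K-|j|)e^{-\pi j^2/K}\Big)^2
\ge1-O(K^{-1/2}).
\]
For the last step, extending the sum to all $j\in\mathbb Z$ only decreases it. Then use $\sum_je^{-\pi j^2/K}\ge\sqrt K$, from Poisson summation, and $\sum_j|j|e^{-\pi j^2/K}=O(K)$.

Both states in \eqref{eq:close} are block diagonal in $t$. Uhlmann's theorem in each block gives a purification $\Omega$ of $\rho_{TE}$ of the required form, with $\langle\Omega^*|\Omega\rangle$ equal to the root fidelity of the two states. The root fidelity is at least $1-\frac12\|\rho_{TE}-\rho^*_{TE}\|_1$. So the vectors $\Omega$ and $\Omega^*$ are at distance $O(K^{-1/4})$. By the triangle inequality, $\frac12(I-J)\ket\Omega$ has norm $O(K^{-1/4})$, which proves (a).

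\emph{Proof of (b).}
The state $\tau$ is a uniform mixture of coherent states over a region of area $2\pi K/(\eta(1-\eta))$. By \eqref{eq:coherent}, $\tau\preceq\frac{\eta(1-\eta)}{2K}I$. Hence
\[
S(A)\ge\log\frac{2K}{\eta(1-\eta)}.
\]
Projecting $w$ onto $\mathcal S$ does not increase its distance from $z$ and does not change its nearest grid point. So $|z-z_T|\le\sqrt{1-\eta}\,|\xi|+\sqrt{\pi/K}$. After a displacement by $-z_T/\sqrt\eta$, the mean photon number of $E$ is thus
\[
\frac{\E|z-z_T|^2}\eta\le\frac{1-\eta}\eta+O(K^{-1/2}).
\]
Concavity of $g$ and its uniform continuity on bounded intervals give
\[
S(TE)\le2\log K+g\Big(\frac{1-\eta}\eta\Big)+o(1).
\]
Finally, $g(\frac{1-\eta}\eta)=\log\frac1\eta+\frac{1-\eta}\eta Q_\eta$. Subtracting the two bounds proves (b).

\emph{Truncation.}
For fixed $K$ and $\eta$, project the input onto photon numbers at most $L$ and normalize. Its mean photon number does not increase, and it converges in trace norm to the original input as $L\to\infty$. So $\rho_{TE}$, $S(A)$ and $S(TE)$ converge. For large enough $L$, both \eqref{eq:close} and (b) hold for the truncated input. Part (a) used only \eqref{eq:close}.
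\end{proof}

\begin{theorem}\label{thm:loss}
For $1/2<\eta<1$ we have $Q_\eta<C_\two(\cL_\eta)\le Q_\eta+\log(1+\eta)$. Moreover,
\[
\lim_{\eta\to1}\big(C_\two(\cL_\eta)-Q_\eta\big)=1.
\]
The lower bounds are obtained by SWAP tests with vanishing error.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:transpose} with \eqref{eq:nu}.

For the lower bound, use the input of Lemma~\ref{lem:loss} on $M$ modes. The resulting state on $ABE$ is finite-dimensional. Let $\{\Lambda_t\}$ be Bob's POVM, compressed to the support of $B$. He applies it coherently, through the isometry $\sum_t\ket t_T\ket t_{T'}\sqrt{\Lambda_t}$. He keeps $T$ and merges $B_1=T'B$ to Alice by Fact~\ref{fact:merge}, with $R=TE$. The net yield is $S(A)-S(TE)-o(1)$ ebits per mode.

Up to an error $o(1)$ in the global state, Alice now holds a purification of $\rho_{TE}^{\otimes M}$. A local isometry turns the state into $\ket\Omega^{\otimes M}$. The parties thus have $M$ independent shared registers of defect $O(K^{-1/2})$. For large $K$, Lemma~\ref{lem:defect} applies and costs $O(K^{-1/8}\log K)$ ebits per mode.

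In summary, each such mode pays for a SWAP test on $\log K$ qubits, and has an asymptotic net yield of at least
\[
Y=Q_\eta+\Delta_\eta-\log K-\gamma_K
\]
ebits. Here $\gamma_K\to0$ as $K\to\infty$, uniformly in $\eta$.

The yield $Y$ may be negative. We therefore treat only a fraction $f\in(0,1]$ of the $m$ modes in this way, and first use the others to distribute ebits at rate $Q_\eta$~\cite{PLOB}. Choose $f$ with $(1-f)Q_\eta+fY>0$. Then there are enough ebits for merging and for the search. Each remaining ebit pays for one more qubit of the SWAP test. By Lemma~\ref{lem:calibrate},
\[
C_\two(\cL_\eta)\ge f\log K+(1-f)Q_\eta+fY=Q_\eta+f(\Delta_\eta-\gamma_K).
\]

For fixed $\eta>1/2$, choose $K$ with $\gamma_K<\Delta_\eta$ and then a small $f>0$. This proves strictness. For fixed large $K$ and $\eta$ close to $1$, we have $Y>0$ and can take $f=1$. So the lower limit of $C_\two(\cL_\eta)-Q_\eta$ is at least $1-\gamma_K$. Letting $K\to\infty$ matches the upper bound.
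\end{proof}

\subsection{Phase-flip channels}

Two dephased ebits form a shared register with $K=2$. If Alice applies a controlled-$Z$ gate to her halves of $\ket{\Phi^w}$, $w\in\mathbb F_2^2$, the amplitudes become $\frac12(-1)^{ab+w_1a+w_2b}$. Applying \eqref{eq:J} to this vector gives
\begin{equation}\label{eq:eigen}
\frac14\sum_{a',b'}(-1)^{a'b'+a'(b+w_1)+b'(a+w_2)}
=(-1)^{w_1w_2}\cdot\frac12(-1)^{ab+w_1a+w_2b}.
\end{equation}
So $J=1$ unless both pairs have an error. If $w$ is uniform on the other three values, the two pairs pay for a SWAP test on one qubit, although hashing would yield only $\log\frac43$ ebits. We now extract such pairs from general phase noise.

\begin{theorem}\label{thm:phase}
If $\mu$ is uniform on an affine subspace of $\mathbb F_2^k$, then $C_\two(\cZ_\mu)=k-H(\mu)$. Otherwise $C_\two(\cZ_\mu)>k-H(\mu)$. For qubit dephasing with error probability $p\to0$,
\[
C_\two\ge1-h(p)+\big(\log\tfrac32-o(1)\big)p.
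\]
The lower bounds are obtained by SWAP tests with vanishing error.
\end{theorem}

\begin{proof}
Write $Q=k-H(\mu)$. If $\mu$ is uniform on an affine subspace, then $\sum_t|\hat\mu(t)|=2^Q$. The first claim follows from hashing, Lemma~\ref{lem:transpose} and \eqref{eq:nu}.

Otherwise, send halves of ebits and group the channel uses into blocks of length $L$. A block has label $e\sim\mu^{\otimes L}$. Suppose that $\mathbb F_2^{kL}$ contains an affine plane of probability $\lambda>0$ in which three points are equally likely and the fourth has conditional probability $\delta\le1/32$. We construct such planes below.

By an affine change of coordinates, write $e=(s,w)$ with $w\in\mathbb F_2^2$, so that the plane is $\{s=0\}$ and its fourth point has $w=11$. Over many blocks, hash the pairs that carry $s$. This reveals $s$ in every block and yields $kL-2-H(s)$ ebits per block. Then, for each nonzero value of $s$, hash the pairs that carry $w$ in the blocks with that value. By the chain rule, the total asymptotic yield per block is
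\[
LQ-\lambda\big(2-H(w\mid s=0)\big)\ge LQ-\lambda\log\tfrac43.
\]
Here we used $H(w\mid s=0)=h(\delta)+(1-\delta)\log3\ge\log3$, which holds for $\delta\le1/4$.

The blocks with $s=0$ form an asymptotic fraction $\lambda$. By \eqref{eq:eigen}, they give independent shared registers of defect $\delta$. Apply Lemma~\ref{lem:defect} to them, and spend the remaining ebits on teleportation. There are enough ebits for the search if $\delta=0$, or if $LQ\ge1$ and $\kappa(\delta,2)<\log\frac32$. In either case,
\begin{equation}\label{eq:phase-rate}
C_\two(\cZ_\mu)\ge Q+\frac\lambda L\Big(\log\frac32-\kappa(\delta,2)\Big)>Q.
\end{equation}

It remains to find the plane. If $\mu$ is uniform on a set that is not an affine subspace, then the set contains three distinct points whose sum lies outside it. The plane through them has $\delta=0$, with $L=1$.

If $\mu$ is not uniform on its support, then $Q>0$ and there are $e_0,e_1$ with $\mu(e_0)>\mu(e_1)>0$. Take $L=3j$. Consider the strings made of three segments of length $j$, each constantly $e_0$ or constantly $e_1$, with an odd number of segments of the second kind. These four strings form an affine plane. Three of them are equally likely, and the fourth is less likely by the factor $(\mu(e_1)/\mu(e_0))^{2j}$. All the conditions hold for large $j$.

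For qubit dephasing with small $p$, we can take $j=1$. Then $\lambda=3p(1-p)^2+p^3$ and $\delta=O(p^2)$, so \eqref{eq:phase-rate} gives the last bound.
\end{proof}

The upper bound of Lemma~\ref{lem:transpose} is attained exactly by some channels with a gap. Let $k=2j$, and let $\mu$ be uniform on the solutions of $\sum_{i=1}^je_{2i-1}e_{2i}=0$. By \eqref{eq:eigen}, one channel use gives $j$ shared registers with $J_1\cdots J_j=1$, and hence an exact SWAP test on $j$ qubits. The support of $\mu$ has size $(4^j+2^j)/2$, and $|\hat\mu(t)|=1/(2^j+1)$ for $t\ne0$. So \eqref{eq:nu} gives $\nu(\cZ_\mu)\le2^j$. For this channel $C_\two=j$, while $C_\to=Q_\two=\log\frac{2^{j+1}}{2^j+1}<1$.

\end{document}
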